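\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On the Secure DoF of the Single-Antenna MAC with Local Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user single-antenna Gaussian Multiple-Access-Channel (MAC) with an eavesdropper is studied when each transmitter knows only its own two channel gains. For fixed gains, the largest total Secure Degrees-of-Freedom (S-DoF) that one scheme can achieve for almost all gains is shown to be exactly $\frac{K-1}{K}$. The converse runs the code in $2K$ channel states arranged by a Latin square. The same value is optimal under independent bounded fading with bounded densities, even with $o(\log P)$ bits of common feedback about the gains per channel use. If $M\geq1$ transmitters know all the gains and the others know none of the eavesdropper's gains, the known achievable value $\frac{M(K-1)}{M(K-1)+1}$ is shown to be optimal in both models. For fixed gains and odd $K-M$, it remains optimal when the others know their own gains.
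\end{abstract}

\section{Introduction}
Information theoretic secrecy goes back to \cite{1}, and it was brought to noisy channels in \cite{2,3}. The Gaussian MAC with an external eavesdropper was introduced in \cite{4}. Its capacity is unknown in general, and much of the work on it concerns the S-DoF. Reference \cite{5} obtained a positive S-DoF with structured codes. Reference \cite{6} used the real alignment of \cite{7} to achieve $\frac{K-1}{K}$ for almost all gains. This was raised to $\frac{K(K-1)}{K(K-1)+1}$ in \cite{8}, together with a matching converse, and the entire S-DoF region was found in \cite{9}.

The schemes of \cite{6} and \cite{8} need very different amounts of channel knowledge. In \cite{6}, a transmitter scales an integer by its own gain to the eavesdropper and uses no other gain. In \cite{8}, every transmitter uses the gains of all the users. We therefore ask whether $\frac{K-1}{K}$ can be improved when each transmitter knows only the two links that leave its own antenna. Such a transmitter can align its signal at the intended receiver, at the eavesdropper, or partly at each. To our knowledge, the best outer bound for this setting is that of \cite{8}.

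The closest work is \cite{10}. It gives $\frac{K-1}{K}$ as the optimal S-DoF when the transmitters know none of the eavesdropper's gains. Its converse uses the aligned image sets of \cite{11} and needs the inputs to be independent of those gains, so it does not cover the scheme of \cite{6}. When $M$ transmitters know the eavesdropper's gains, \cite[Theorem 4]{10} achieves $\frac{M(K-1)}{M(K-1)+1}$, without a matching converse for $M<K$.

In this work we show that, with local knowledge, no scheme achieves more than $\frac{K-1}{K}$ for almost all fixed gains. Thus the signaling of \cite{6} is optimal in its class. We prove the same for independent bounded fading with bounded densities, and we prove the converse to \cite[Theorem 4]{10} in both models. For fixed gains, local knowledge at the remaining $K-M$ transmitters adds nothing if $K-M$ is odd. For even $K-M$ we obtain bounds that differ by one data stream.

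The idea is as follows. Secrecy in one channel state says that the random signals of the other users hide a given message. Reliability in another state says that a sum of such signals has small entropy given the messages. A transmitter with local knowledge cannot tell certain states apart, so a single table of $K^2$ signals can be read by rows for secrecy and in groups across the rows for reliability. Independent copies of the users also appear in the replication bounds of \cite{12}, and the inequalities that we use for sums are standard \cite{13}.

Section II describes the model. Section III contains the outer bound and the S-DoF results, and Section IV concludes. Two proofs are deferred to the Appendix.

\section{Preliminaries}
Let $K\geq2$ and $\cK=\{1,\dots,K\}$. The intended receiver and the eavesdropper observe
\begin{equation}
Y=\sum_{k=1}^{K}h_kX_k+N_1,\qquad Z=\sum_{k=1}^{K}g_kX_k+N_2,
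\end{equation}
where the gains are nonzero real numbers and the noises are standard Gaussian, independent over time. Both receivers know all the gains. We write $\lambda_k=g_k/h_k$. Logarithms are to base $2$.

Transmitter $k$ is called \emph{informed} if it knows all $2K$ gains, \emph{local} if it knows only $(h_k,g_k)$, and \emph{blind} if it knows only $h_k$. All our converses are proved with the entire vector $h=(h_1,\dots,h_K)$ also revealed to every transmitter. A code of length $n$ and power $P$ has the following parts:

\emph{1}) Finite sets $\mathcal{W}_k$, from which independent uniform messages $W_k$ are drawn.

\emph{2}) Stochastic encoders $W_k\rightarrow X_k^n$ with independent private randomness, such that $\|X_k^n\|^2\leq nP$.

\emph{3}) A decoder which estimates $W_{\cK}=(W_1,\dots,W_K)$ from $Y^n$ and the gains.

The message set and the encoder of a user may depend on the gains that it knows, and on no others. A \emph{scheme} specifies a code for every $n$ and $P$. The gains $(h,g)$ are \emph{good at power $P$} if, as $n\rightarrow\infty$, the average error probability tends to $0$ and
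\begin{equation}\label{sec}
H(W_{\cK}|Z^n)\geq(1-o(1))H(W_{\cK}).
\end{equation}
The sum rate is $R=\liminf_n\frac1nH(W_{\cK})$. A value $\eta$ is \emph{achievable for almost all gains} if there is a scheme such that Lebesgue almost every $(h,g)$ is good for all sufficiently large $P$ and satisfies
\begin{equation}\label{dof}
\liminf_{P\rightarrow\infty}\frac{R}{\frac12\log P}\geq\eta.
\end{equation}
How large $P$ must be may depend on the gains. The \emph{S-DoF for fixed gains} is the supremum of such $\eta$.

We also consider the following \emph{fading model}. The $2K$ gains are independent of each other, and each is i.i.d. over time. Their moduli lie in $[1/B,B]$, and each $g_k$ has a density bounded by $f$. The distributions may differ from link to link, but they do not depend on $P$. Each transmitter knows its gains for the whole block in advance. The message sets are fixed, the error probability is averaged over the gains, and the equivocation in (\ref{sec}) is conditioned on them. The S-DoF is the supremum of the $\eta$ for which reliable and secure codes satisfy (\ref{dof}). \emph{Common feedback of rate $R_F$} means that all transmitters also receive a function $F$ of all the gains in the block, taking at most $2^{nR_F}$ values.

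\section{S-DoF with Local Channel Knowledge}
We first give an outer bound which couples the rates of one scheme in several channel states. Fix $h$, and call $\lambda=(\lambda_1,\dots,\lambda_K)$ the \emph{state}. A user \emph{confuses} two states if the gains that it knows are the same in both. It then uses the same message set and encoder in both. An ordered pair $(j,i)$ of distinct users is called the \emph{cell} of user $i$ in row $j$.

\begin{defi}
An \emph{array with $m$ groups} consists of a base state $\lambda^0$, row states $\lambda^1,\dots,\lambda^K$, group states $\bar\lambda^1,\dots,\bar\lambda^m$, and an assignment of each cell $(j,i)$ to a group $\gamma(j,i)$, such that:

(A1) user $j$ confuses $\lambda^j$ with $\lambda^0$;

(A2) for each cell $(j,i)$, user $i$ confuses $\lambda^j$ with $\bar\lambda^{\gamma(j,i)}$;

(A3) the cells of each group belong to distinct users.

A tuple $c=(c_1,\dots,c_m)$ \emph{fits row $j$} if $c_{\gamma(j,i)}=\lambda^j_i/\lambda^j_j$ for all $i\neq j$. The array is \emph{aligned} if one tuple fits all the rows.
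\end{defi}

\begin{thm}\label{tharray}
Suppose that all states of an aligned array with $m$ groups are good at power $P$ for a given scheme. Then the sum rates in these states satisfy
\begin{equation}\label{outer}
R(\lambda^0)+\sum_{\gamma=1}^{m}R(\bar\lambda^\gamma)\leq\frac m2\log(1+P\|h\|^2)+\log\sigma,
\end{equation}
where $\sigma=\max_{i,j}\max\{1,\,1/|\lambda^j_j|,\,|\lambda^j_i/\lambda^j_j|\}$.
\end{thm}
\begin{IEEEproof}
See Part A of the Appendix.
\end{IEEEproof}

Taking all states equal and giving each cell its own group yields $m=K(K-1)$, which is the bound of \cite{8}. Limited knowledge allows cells to share groups.

We apply Theorem \ref{tharray} as follows. Suppose that, for each $h$, there is a random aligned array with $m$ groups, each of whose states has a density on $\mathbb{R}^K$. Let $\eta$ be achievable for almost all gains. By Fubini's theorem, we can fix $h$ so that the exceptional states form a null set. Almost surely the array avoids this set. Fix one such array. All its states are good for large $P$, and $\sigma$ does not depend on $P$. Hence (\ref{outer}) gives
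\begin{equation}\label{mbound}
\eta\leq\frac{m}{m+1}.
\end{equation}

\begin{thm}\label{thlocal}
If all transmitters are local, the S-DoF for fixed gains is $\frac{K-1}{K}$.
\end{thm}
\begin{IEEEproof}
For the converse, take indices modulo $K$. Draw $\lambda_1,\dots,\lambda_K$ and $t_1,\dots,t_{K-1}$ independently and uniformly from $[1,2]$, and let $t_0=1$. Set $\lambda^0=\lambda$ and
\begin{equation}
\gamma(j,i)=i-j,\quad \lambda^j_i=\lambda_jt_{i-j},\quad \bar\lambda^\gamma_i=\lambda_{i-\gamma}t_\gamma.
\end{equation}
There are $K-1$ groups. We have $\lambda^j_j=\lambda_j$ and $\lambda^j_i=\bar\lambda^{i-j}_i$, which are (A1) and (A2). Each group contains each user once, and $(t_1,\dots,t_{K-1})$ fits all the rows. Row $j$ is a diffeomorphic image of $(\lambda_j,t_1,\dots,t_{K-1})$. Given $t$, each group state is an invertible linear image of $\lambda$. All states thus have densities, and (\ref{mbound}) gives $\eta\leq\frac{K-1}{K}$.

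For achievability we use the signaling of \cite{6}. We give the details because the outer code must not depend on the gains. The description also covers the signaling of \cite{8,9,10}, which is needed later.

\subsubsection{Encoding}
A \emph{layout} consists of a set $\mathcal{J}\subseteq\cK$ of jammers, a nonzero factor $\rho$, and $m$ distinct streams $(k,i)$ with $i\in\mathcal{J}$ and $k\neq i$. Each jammer $i$ sends $A\rho J_i/h_i$. For each stream $(k,i)$, user $k$ adds $A\rho\lambda_iV_{k,i}/g_k$ to its input. The symbols $J_i$ and $V_{k,i}$ lie in $\{0,\dots,Q-1\}$, and the $J_i$ are i.i.d. uniform. Then
\begin{IEEEeqnarray}{rl}
Y&=A\rho\Big[\sum_{i\in\mathcal{J}}J_i+\sum_{(k,i)}\frac{\lambda_i}{\lambda_k}V_{k,i}\Big]+N_1,\label{rx}\\
Z&=A\rho\sum_{i\in\mathcal{J}}\lambda_i\Big[J_i+\sum_{k}V_{k,i}\Big]+N_2,\label{ev}
\end{IEEEeqnarray}
where absent streams are zero. For the present theorem, take $\mathcal{J}=\{K\}$, $\rho=1/\lambda_K$, and the $m=K-1$ streams $(k,K)$. Each user $k$ then sends $A/g_k$ times an integer.

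Fix $0<\epsilon<1/5$. Let $Q$ be a prime in $[P^\alpha,2P^\alpha]$, and put
\begin{equation}
\alpha=\frac{1-3\epsilon}{2(m+1+\epsilon)},\qquad A=\frac{P^{(1-\epsilon)/2}}{Q}.
\end{equation}
A user whose constellation violates the power constraint stays silent. For given gains, this does not occur once $P$ is large.

By the Gilbert--Varshamov bound, there is a linear code $\mathcal{C}\subseteq\mathbb{F}_Q^n$ with minimum distance greater than $4\epsilon n$ and dimension $r_0\geq n(1-4\epsilon-1/\log Q)$. Let $r=r_0-\lceil2n/\log Q\rceil$, and let $\psi:\mathcal{C}\rightarrow\mathbb{F}_Q^r$ be a surjective linear map, chosen below. A stream carries a uniform message $w\in\mathbb{F}_Q^r$ by sending a uniformly chosen word $V^n\in\psi^{-1}(w)$.

\subsubsection{Decoding}
At each time the receiver finds the nearest point of the constellation in (\ref{rx}) and reads off the symbols $V_{k,i}$. It then decodes $\mathcal{C}$ in each stream and applies $\psi$.

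\subsubsection{Error Probability Analysis}
We use the following consequence of \cite[Theorem A]{14}. For the present layout, the Khintchine--Groshev theorem would suffice.
\begin{thm}[Kleinbock--Margulis]
Let $\theta_0=1$ and $\theta_1,\dots,\theta_m$ be real analytic functions on a connected open subset of $\mathbb{R}^K$, linearly independent over $\mathbb{R}$. For each $\epsilon>0$ and almost every $\lambda$, there is $\delta(\lambda)>0$ such that
\[
\Big|\sum_{l=0}^{m}q_l\theta_l(\lambda)\Big|\geq\delta(\lambda)\big(\max_l|q_l|\big)^{-m-\epsilon}
\]
for all nonzero $q\in\mathbb{Z}^{m+1}$.
\end{thm}

The coefficients $1$ and $\lambda_i/\lambda_k$ in (\ref{rx}) are distinct Laurent monomials, so the theorem applies on each orthant. For almost every $\lambda$, different values of $(\sum_iJ_i,(V_{k,i}))$ are therefore received at distance at least
\[
A|\rho|\,\delta(\lambda)(KQ)^{-m-\epsilon}\geq\delta'(\lambda)P^{\epsilon},
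\]
where $\delta'(\lambda)>0$. A symbol error requires
\begin{equation}\label{err}
|N_1|\geq\delta'(\lambda)P^\epsilon/2.
\end{equation}
For large $P$ this event has probability below $\epsilon$. Since $\mathcal{C}$ corrects $2\epsilon n$ errors, the block error probability tends to zero by the law of large numbers.

\subsubsection{Equivocation Calculation}
Give the eavesdropper the bracketed sums in (\ref{ev}). Apply the chain rule over the streams, and reveal all other streams in each term. This gives
\[
I(W_{\cK};Z^n)\leq m\,I(\psi(V^n);T),\qquad T=V^n+J^n,
\]
where $V^n$ is uniform on $\mathcal{C}$ and the addition is over $\mathbb{Z}$. Each pair $(V^n,T)$ has probability at most $Q^{-r_0-n}$, and $T$ takes at most $(2Q)^n$ values. So $V^n$ can be guessed from $T$ with probability at most $p=2^nQ^{-r_0}$.

Surjective linear maps form a universal hash family. By the leftover hash lemma \cite{15}, for some $\psi$ the law of $(\psi(V^n),T)$ is within total variation $\frac12\sqrt{pQ^r}\leq2^{-n/2}$ of the product of its marginals. Since $r\log Q=O(n)$, we get $I(W_{\cK};Z^n)\rightarrow0$. Neither $\mathcal{C}$ nor $\psi$ depends on the gains.

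\subsubsection{S-DoF Calculation}
The sum rate is at least $m[(1-4\epsilon)\log Q-3]$. Letting $P\rightarrow\infty$ and then $\epsilon\rightarrow0$ shows that a layout with $m$ streams gives an S-DoF of at least $\frac{m}{m+1}$. Here $m=K-1$.
\end{IEEEproof}

\begin{rem}
The converse tolerates a small set of failures. Suppose that all gains lie in a common interval $[a,b]$ with $0<a<b$. Draw the $h_k$ and $g_k$ uniformly near its midpoint, and the $t_\gamma$ uniformly near $1$. Each of the $2K$ gain vectors in the array then has a bounded density on $[a,b]^{2K}$. By the union bound, every scheme fails to achieve any given $\eta>\frac{K-1}{K}$ on a set whose outer measure is at least a positive constant depending only on $K$, $a$ and $b$.
\end{rem}

We next allow some transmitters to be informed.

\begin{thm}\label{thmixed}
Let the gains be fixed, let exactly $M\geq1$ transmitters be informed, and put $m=M(K-1)$.

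(a) If the others are blind, the S-DoF is $\frac{m}{m+1}$.

(b) If the others are local and $K-M$ is odd, the S-DoF is again $\frac{m}{m+1}$.

(c) If the others are local and $K-M$ is even, the S-DoF lies between $\frac{m}{m+1}$ and $\frac{m+1}{m+2}$.
\end{thm}
\begin{IEEEproof}
Let users $1,\dots,M$ be informed, and let $\cL=\{M+1,\dots,K\}$. The lower bounds follow from the layout of \cite{9,10}, which has $\mathcal{J}=\cK$, $\rho=1$, and the streams $(a,i)$ with $a\leq M$ and $i\neq a$. A user $i\in\cL$ needs only $h_i$.

For the converses, let $\circ$ be an operation on $\cL\cup\{1\}$ whose table is a Latin square and whose identity element is $1$. Draw the base state $\lambda$ uniformly from $[1,2]^K$. There are $m$ groups, labeled $[a,i]$ with $a\leq M$ and $i\neq a$, and we put $c_{[a,i]}=\lambda_i/\lambda_a$. Assign the cells by
\begin{IEEEeqnarray*}{rl}
\gamma(a,i)&=[a,i]\quad(a\leq M,\ i\neq a),\\
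\gamma(j,a)&=[a,j]\quad(j\in\cL,\ 2\leq a\leq M),\\
\gamma(j,j\circ k)&=[1,k]\quad(j,k\in\cL).
\end{IEEEeqnarray*}
Every cell is assigned exactly once. The group $[1,k]$ with $k\in\cL$ contains each user of $\cL\cup\{1\}$ once. The group $[a,j]$ with $a\geq2$ and $j\in\cL$ contains users $a$ and $j$. Every other group is a single cell of an informed user. Thus (A3) holds, and each group contains exactly one cell of an informed user. Let the state of the group be the state of the row containing that cell.

Rows $a\leq M$ have the state $\lambda$. For $j\in\cL$, define
\begin{equation}\label{rows}
\lambda^j_j=\lambda_j,\qquad \lambda^j_a=\frac{\lambda_j\lambda_j}{\lambda_a},\qquad \lambda^j_{j\circ k}=\frac{\lambda_j\lambda_k}{\lambda_1},
\end{equation}
where $2\leq a\leq M$ and $k\in\cL$. Then (A1) holds and $c$ fits all the rows. From $\lambda^j$ we recover $\lambda_j$ and the $\lambda_a$, then $\lambda_1$ by taking $k=j$, and then every $\lambda_k$. So $\lambda\mapsto\lambda^j$ is a diffeomorphism of the positive orthant, and all states have densities. In order to use (\ref{mbound}), it remains to check (A2) for the users in $\cL$.

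(a) A blind user confuses all states. We may take $\circ$ to be a cyclic group operation.

(b) Let $\ell=K-M$ be odd. For $j\in\cL$, put $j\circ j=1$. For distinct $j,k\in\cL$, let $j\circ k$ be the element $i\in\cL$ with $2i\equiv j+k\pmod\ell$. This is the symmetric Latin square of a round-robin tournament. For every $a\leq M$ and $k\in\cL$, the state of the group $[a,k]$ is now $\lambda^k$. Its cell $(a,k)$ satisfies (A2) because $\lambda^k_k=\lambda_k$. The only other cells of local users are the cells $(j,j\circ k)$ in $[1,k]$ with $j\neq k$. For these, (\ref{rows}) gives
\[
\lambda^j_{j\circ k}=\lambda_j\lambda_k/\lambda_1=\lambda^k_{k\circ j}=\lambda^k_{j\circ k}.
\]

(c) Build the array of (b) for $K+1$ users. Delete row $K+1$, all cells of user $K+1$, and the last coordinate of every state. What remains is an aligned array for $K$ users whose states have densities. Of its $MK$ groups, the $M-1$ groups $[a,K+1]$ with $a\geq2$ are empty and can be dropped. This leaves $m+1$ groups.
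\end{IEEEproof}

\begin{rem}
For even $K$, one informed transmitter among local ones leaves the S-DoF at $\frac{K-1}{K}$. In contrast, for every $K$, the S-DoF is at least $\frac{K}{K+1}$ as soon as two local transmitters learn each other's gains. To see this, add the jammer $K-1$ and the stream $(K,K-1)$ to the layout of Theorem \ref{thlocal}. At the other extreme, a single local transmitter among informed ones lowers the S-DoF of \cite{8} to $\frac{(K-1)^2}{(K-1)^2+1}$.
\end{rem}

The arrays above need the ranges of the different gains to overlap suitably, and coarse feedback can destroy this overlap. Under fading, neither issue arises.

\begin{thm}\label{thfading}
In the fading model, there is a constant $\kappa$ depending only on $K$, $B$ and $f$ such that the following hold for $P\geq4$.

(a) With local transmitters and common feedback of rate $R_F$, every achievable sum rate satisfies
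\[
R\leq\frac{K-1}{2K}\log P+K^{K-1}R_F+\log\log P+\kappa.
\]
If $R_F=o(\log P)$, the S-DoF is $\frac{K-1}{K}$.

(b) With $M\geq1$ informed transmitters, $K-M$ blind ones and no feedback, every achievable sum rate satisfies
\[
R\leq\frac{m}{2(m+1)}\log P+\log\log P+\kappa,
\]
where $m=M(K-1)$. The S-DoF is $\frac{m}{m+1}$.
\end{thm}
\begin{IEEEproof}
Use the codes of Theorems \ref{thlocal} and \ref{thmixed} with the current gains at each time. The gains are bounded, so the power constraint holds for large $P$. The state has a density, so $\delta'(\lambda)>0$ almost surely. The events (\ref{err}) are thus i.i.d. over time, with a probability that tends to zero as $P\rightarrow\infty$. The equivocation calculation does not involve the gains. This proves achievability. The outer bounds are proved in Part B of the Appendix.
\end{IEEEproof}

\section{Conclusion}
When each transmitter knows only its own gains, $\frac{K-1}{K}$ is the largest S-DoF that can be achieved for almost all fixed gains, and it is also the S-DoF of the fading model. The improvement of \cite{8} over \cite{6} therefore requires knowledge of other users' links. Two questions remain open for fixed gains. We have not closed the gap in Theorem \ref{thmixed}(c) for $M<K$. We have also not excluded a local scheme which exceeds $\frac{K-1}{K}$ on some set of positive measure while failing elsewhere.

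\appendix
\subsection{Proof of Theorem \ref{tharray}}
Fix $n$ and put $C=\frac12\log(1+P\|h\|^2)$. Steps 1--4 do not use that the array is aligned.

1) \textit{Basic Inequalities}: Let $N$ be an independent Gaussian vector with covariance $\sigma^2I_n$. For a bounded random vector $T$, define
\[
\sH(T|\Omega)=I(T;T+N|\Omega),
\]
and write $\sH(T)$ when there is no conditioning. This is the conditional differential entropy of $T+N$ minus the differential entropy of $N$. If $T$ and $T'$ are independent given $\Omega$, then
\begin{equation}\label{sub}
\sH(T|\Omega)\leq\sH(T+T'|\Omega)\leq\sH(T|\Omega)+\sH(T'|\Omega).
\end{equation}
Indeed, the middle term minus the left one is $I(T';T+T'+N|\Omega)$, which is at most $\sH(T'|\Omega)$ by data processing.

In a state $\lambda$, put $S_k=h_kX_k^n$ and $S=\sum_kS_k$. Then $Y^n=S+N_1^n$ and $Z^n=\sum_k\lambda_kS_k+N_2^n$. Let
\[
y(\lambda)=I(W_{\cK};Y^n),\qquad z(\lambda)=I(W_{\cK};Z^n).
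\]
The inputs are independent, so
\begin{equation}\label{chain}
y(\lambda)+I(S;Y^n|W_{\cK})=I(S;Y^n)\leq nC.
\end{equation}
If $|u|\leq\sigma$, then $uS+N$ is a degraded version of $Y^n$. Hence
\begin{equation}\label{helper}
\sH(uS|W_{\cK})\leq I(S;Y^n|W_{\cK})\leq nC-y(\lambda),
\end{equation}
which is a form of the helper lemma of \cite{8}. Adding noise does not decrease differential entropy, so $I(S;Y^n)\leq\sH(S)+n\log\sigma$. With (\ref{chain}) and the first inequality of (\ref{helper}) for $u=1$, this gives
\begin{equation}\label{base}
y(\lambda)\leq\sH(S)-\sH(S|W_{\cK})+n\log\sigma.
\end{equation}

2) \textit{Generation of Copies}: For all $j,i\in\cK$, including $i=j$, draw independent pairs $(W_{j,i},S_{j,i})$ with the law of $(W_i,S_i)$ in the state $\lambda^j$. By (A1), the diagonal pairs have the joint law of the users in the base state. Define
\[
U_0=\sum_{j}S_{j,j},\qquad U^j_\gamma=\sum_{l\leq j}\ \sum_{i\neq l:\,\gamma(l,i)=\gamma}S_{l,i}.
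\]
Let $\Omega_j$ collect the messages $W_{l,i}$ with $l\leq j$ and $i\in\cK$. For $0\leq j\leq K$, put
\[
\Phi_j(c)=\sH\Big(U_0+\sum_{\gamma=1}^mc_\gamma U^j_\gamma\,\Big|\,\Omega_j\Big).
\]
Note that $\Phi_0=\sH(U_0)$ does not depend on $c$.

3) \textit{Secrecy Along a Row}: We claim that if $c$ fits row $j$, then
\begin{equation}\label{step}
\Phi_{j-1}(c)\leq\Phi_j(c)+z(\lambda^j).
\end{equation}
Let $T=U_0+\sum_\gamma c_\gamma U^j_\gamma$, and let $\Omega'$ be $\Omega_j$ without $W_{j,j}$. Then
\begin{IEEEeqnarray*}{rl}
\Phi_{j-1}(c)&\stackrel{(a)}{\leq}\sH(T|\Omega')\\
&=\Phi_j(c)+I(W_{j,j};T+N|\Omega')\\
&\stackrel{(b)}{\leq}\Phi_j(c)+I\Big((W_{j,i})_{i\in\cK};\sum_i\frac{\lambda^j_i}{\lambda^j_j}S_{j,i}+N\Big)\\
&\stackrel{(c)}{\leq}\Phi_j(c)+z(\lambda^j).
\end{IEEEeqnarray*}
Here $(a)$ follows from (\ref{sub}). For $(b)$, the contribution of row $j$ to $T$ is the displayed sum, because $c$ fits that row. The other rows are independent of row $j$, so we may reveal them and subtract their contribution. The chain rule then gives $(b)$. Finally, $(c)$ holds because $\sigma|\lambda^j_j|\geq1$, so the observation in $(b)$ is a degraded version of $Z^n$ in the state $\lambda^j$.

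4) \textit{Reliability Along a Group}: By (A2) and (A3), $U^K_\gamma$ and its messages have the law of a partial sum of $S$ and its messages in the state $\bar\lambda^\gamma$. If $|c_\gamma|\leq\sigma$, then (\ref{sub}) and (\ref{helper}) give
\[
\sH(c_\gamma U^K_\gamma|\Omega_K)\leq nC-y(\bar\lambda^\gamma).
\]
Given $\Omega_K$, the vectors $U_0,U^K_1,\dots,U^K_m$ are independent. Therefore
\[
\Phi_K(c)\leq\sH(U_0|\Omega_K)+\sum_\gamma\big[nC-y(\bar\lambda^\gamma)\big].
\]
Combining this with (\ref{base}) in the base state yields
\begin{equation}\label{master}
y(\lambda^0)+\sum_\gamma y(\bar\lambda^\gamma)\leq mnC+n\log\sigma+\Phi_0-\Phi_K(c).
\end{equation}

5) \textit{Rate Calculation}: Let $c$ fit all the rows, with $c_\gamma=0$ for any empty group. Summing (\ref{step}) gives $\Phi_0-\Phi_K(c)\leq\sum_jz(\lambda^j)$. In a good state, Fano's inequality and (\ref{chain}) give $H(W_{\cK})=O(n)$ and $y(\lambda)\geq nR(\lambda)-o(n)$. Then (\ref{sec}) gives $z(\lambda)=o(n)$. Dividing (\ref{master}) by $n$ and letting $n\rightarrow\infty$ proves (\ref{outer}).

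\subsection{Outer Bounds of Theorem \ref{thfading}}
Each gain is now a sequence of length $n$, and products and quotients are taken entrywise. Steps 1--4 of Part A remain valid with $\sigma=B^4$ and $C=\frac12\log(1+KB^2P)$. Below, $\kappa$ denotes constants depending only on $K$, $B$ and $f$, and $D$ denotes relative entropy.

Condition on $h$, and let $\nu=\nu_1\otimes\dots\otimes\nu_K$ be the law of the state. Under $\nu$, all entries are independent, with moduli in $[B^{-2},B^2]$ and densities at most $fB$. We use arrays that need not be aligned. Each row $j$ has its own fitting tuple $c^j$, and we pay for changing the tuple between rows by Lemma \ref{lem} below.

1) \textit{The Array for Part (a)}: Condition also on $F$, so that the encoder of user $k$ depends only on $\lambda_k$. Let $\mu$ be the conditional law of the state. Averaging over $h$ and $F$ gives
\begin{equation}\label{fb}
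E[D(\mu\|\nu)]=I(\lambda;F|h)\leq nR_F.
\end{equation}
Start with a sample from $\mu$. For $i=1,\dots,K$ in turn, replace the sequence of user $i$ by $K$ copies $\Lambda_{i,0},\dots,\Lambda_{i,K-1}$, drawn independently from its conditional law given all the other current sequences. At every stage, any choice of one sequence per user has the law $\mu$.

Consider the relative entropy of the current collection with respect to the corresponding product of the $\nu_i$. By the chain rule it is $D'+D''$, where $D''$ is the conditional term of the sequence about to be copied. After copying, it is $D'+KD''\leq K(D'+D'')$. Its final value is thus at most $K^KD(\mu\|\nu)$.

With indices modulo $K$, set $\gamma(j,i)=i-j$ and
\[
\lambda^0_i=\Lambda_{i,0},\qquad\lambda^j_i=\Lambda_{i,i-j},\qquad\bar\lambda^\gamma_i=\Lambda_{i,\gamma}.
\]
This is an array with $m=K-1$ groups, and each of its states has the law $\mu$. The tuple $c^j$ with entries $c^j_\gamma=\Lambda_{j+\gamma,\gamma}/\Lambda_{j,0}$ fits row $j$. Put $c^0=0$.

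2) \textit{Changing the Coefficients}: Condition on $\lambda^0,\dots,\lambda^{j-1}$. These determine $c^{j-1}$ and the function $\Phi_{j-1}$. Let $D_j$ be the relative entropy of the conditional law of the new sequences $(\Lambda_{j+\gamma,\gamma})_{\gamma\neq0}$ with respect to their product reference law. By the chain rule, $\sum_jE[D_j]\leq K^KD(\mu\|\nu)$.

Under the reference law, the entries of $c^j$ are independent, with moduli at most $B^4$ and densities at most $fB^3$. The vectors $U_0$ and $U^{j-1}_\gamma$ have norms at most $KB\sqrt{nP}$. We apply Lemma \ref{lem} for each value of $\Omega_{j-1}$, and then (\ref{step}), to obtain
\begin{IEEEeqnarray}{rl}\label{switch}
E[\Phi_{j-1}(c^{j-1})]\leq{}&E[\Phi_j(c^j)]+E[z(\lambda^j)]\\ \nonumber
&+E[D_j]+n(\log\log P+\kappa).
\end{IEEEeqnarray}

3) \textit{Rate Calculation}: Sum (\ref{switch}) over $j$, substitute in (\ref{master}) with $c=c^K$, and average over $h$ and $F$. Jointly with $(h,F)$, each state has the law of the true state. Each term $y$ therefore averages to $I(W_{\cK};Y^n|h,g)\geq nR-o(n)$, and each term $z$ averages to $o(n)$. Using (\ref{fb}), we get
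\[
KR\leq(K-1)C+K^KR_F+K\log\log P+\kappa,
\]
which proves (a).

4) \textit{Part (b)}: Assign the cells to groups as in the proof of Theorem \ref{thmixed}(a). Draw the base state $\lambda$ from $\nu$ and use it in rows $1,\dots,M$. Draw each remaining row state independently from $\nu$. Give each group the row state of its informed cell. Blind users confuse all states, so this is an array with $m=M(K-1)$ groups, and each state has the law $\nu$.

Let $c^0=\dots=c^M$ have the entries $c_{[a,i]}=\lambda_i/\lambda_a$. This tuple fits the first $M$ rows, so (\ref{step}) applies to them directly. For $j>M$, the cells of row $j$ lie in distinct groups. Put $c^j_{\gamma(j,i)}=\lambda^j_i/\lambda^j_j$, and draw the other coefficients of $c^j$ independently and uniformly from $[0,1]^n$. Given $\lambda^j_j$ and all earlier states and tuples, the entries of $c^j$ are independent and have bounded densities. Hence (\ref{switch}) holds with $D_j=0$. As in Step 3,
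\[
(m+1)R\leq mC+(K-M)\log\log P+\kappa.
\]
Since $K-M\leq m+1$, this proves (b).

It remains to prove the lemma. It is the aligned image sets bound of Davoodi and Jafar \cite{11} with a relative entropy term added, and the proof follows theirs.

\begin{lem}\label{lem}
Let $P\geq4$ and $b,\sigma\geq1$. Let $U=(U_0,\dots,U_m)$ be arbitrarily dependent random vectors in $\mathbb{R}^n$, each of norm at most $b\sqrt{nP}$. For $c\in[-b,b]^{mn}$, write $U(c)=U_0+\sum_{\gamma\geq1}c_\gamma U_\gamma$. Let $\pi$ and $\pi_0$ be laws on $[-b,b]^{mn}$, such that under $\pi_0$ the entries are independent with densities at most $b$. Then, for every $c\in[-b,b]^{mn}$,
\begin{IEEEeqnarray*}{rl}
\sH(U(c))\leq{}&\int\sH(U(c'))\,\pi(dc')+D(\pi\|\pi_0)\\
&+n(\log\log P+\kappa),
\end{IEEEeqnarray*}
where $\kappa$ depends only on $m$, $b$ and $\sigma$.
\end{lem}
\begin{IEEEproof}
For a bounded random vector $T$,
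\begin{IEEEeqnarray*}{rl}
\sH(T)&\leq H(\lfloor T\rfloor)+I(T;T+N|\lfloor T\rfloor),\\
H(\lfloor T\rfloor)&\leq\sH(T)+H(\lfloor T+N\rfloor-\lfloor T\rfloor).
\end{IEEEeqnarray*}
The last term of the first line is at most $n/2$. The last term of the second is at most $\kappa n$, since each entry is an integer of mean modulus at most $\sigma+1$. We may therefore replace $\sH(T)$ by $H(\lfloor T\rfloor)$ throughout.

Let $V=\lfloor U(c)\rfloor$. It has finite support, and $\|V\|^2\leq\kappa nP$. For each $v$ in the support, draw a sample $\phi_v$ from the law of $U$ given $V=v$, independently of everything else. Then $\phi_V$ has the law of $U$. Let $c'\sim\pi$ be independent, put $V'=\lfloor\phi_V(c')\rfloor$, and let $G$ be the number of $v$ with $\lfloor\phi_v(c')\rfloor=V'$. Then
\begin{IEEEeqnarray}{rl}\nonumber
H(V'|c')\geq H(V'|c',\phi)&=H(V)-H(V|V',c',\phi)\\ \label{img}
&\geq H(V)-E[\log G].
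\end{IEEEeqnarray}

Fix $\phi$, $V$, $v$ and a time $\tau$. Let $(a_0,\dots,a_m)$ be the entries of $\phi_v-\phi_V$ at time $\tau$, and let $d=|v_\tau-V_\tau|$. We have $|a_0+\sum_\gamma c_\gamma(\tau)a_\gamma|\geq d-1$. For $v$ to be counted in $G$, we need
\begin{equation}\label{coll}
\Big|a_0+\sum_{\gamma\geq1}c'_\gamma(\tau)a_\gamma\Big|<1.
\end{equation}
This is impossible unless $2bm\max_{\gamma\geq1}|a_\gamma|\geq d-2$. For $d\geq3$, integrating over the coefficient of the largest $|a_\gamma|$ shows that (\ref{coll}) has $\pi_0$-probability at most $4b^2m/(d-2)$. For all $d$, the probability is thus at most $\kappa/(1+d)$.

Under $\pi_0$ these events are independent over time. Writing $x=v-V$, we obtain
\begin{IEEEeqnarray*}{rl}
E_{\pi_0}[G]&\leq\sum_{x\in\mathbb{Z}^n:\,\|x\|^2\leq\kappa nP}\ \prod_{\tau=1}^n\frac{\kappa}{1+|x_\tau|}\\
&\leq\Big(\kappa e^{\kappa}\sum_{x\in\mathbb{Z}}\frac{e^{-x^2/P}}{1+|x|}\Big)^n\leq(\kappa'\log P)^n,
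\end{IEEEeqnarray*}
where $\kappa'$ depends only on $m$, $b$ and $\sigma$. By the variational inequality for relative entropy,
\[
E_\pi[\log G]\leq\log E_{\pi_0}[G]+D(\pi\|\pi_0).
\]
Averaging over $\phi$ and $V$ and substituting in (\ref{img}) proves the lemma.
\end{IEEEproof}

\end{document}
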